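\documentclass{article}

\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\dv}{div}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Regularity of Optimal Solutions for the Dead Oil\\
Isotherm Problem at the Critical Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the optimal control of the uniformly parabolic dead oil
isotherm system, with bounded Lipschitz coefficients, in any dimension
$n\ge2$. The control is penalized in $L^q$, and its time derivative need
not be penalized. For $q\ge(n+2)/2$, the critical exponent included, every
control has a unique weak state, and this state lies in $W^{2,1}_q$. An
example shows that the threshold is sharp for this regularity. For the
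same $q$ and for targets in $L^m$, $m\ge(n+2)/2$, every optimal state
belongs to $W^{2,1}_\ell$ for all finite $\ell$. If $m>(n+2)/2$, optimal
controls are also bounded, and both conclusions persist below the critical
exponent: in an interval of $q$ depending on the data, and for all
$q\ge2(n+2)/(n+4)$ when the penalty is large or the horizon is short.
\end{abstract}


\section{Introduction}

This paper is about the optimal control of the dead oil isotherm system
\begin{equation}
\label{P}
\begin{cases}
\partial_t u-\Delta\varphi(u)=\dv\left(g(u)\nabla p\right)
&\text{in } Q_T=\Omega\times(0,T),\\
\partial_t p-\dv\left(d(u)\nabla p\right)=f &\text{in } Q_T,\\
u|_{\partial\Omega}=p|_{\partial\Omega}=0,\quad
u|_{t=0}=u_0,\quad p|_{t=0}=p_0,
\end{cases}
\end{equation}
in a smooth bounded domain $\Omega\subset\mathbb R^n$, $n\ge2$.

The system describes oil and water moving together through a porous rock.
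The unknowns are the reduced oil saturation $u$ and the global pressure
$p$, and the control $f$ represents injection and extraction. One wants to
keep $(u,p)$ near a target $(U,P)$ with moderate effort, and so minimizes
\begin{equation}
\label{J}
J(u,p,f)=\frac12\|u-U\|_{2}^2+\frac12\|p-P\|_{2}^2
+\frac{\beta_1}{2}\|f\|_{q}^{q}+\frac{\beta_2}{2}\|\partial_tf\|_{2}^2 .
\end{equation}
The norms are taken over $Q_T$, $\beta_1>0$ and $\beta_2\ge0$. The last
term is omitted when $\beta_2=0$.

Sidi Ammi and Torres \cite{ST1} treated the case $n=2$, $2<q<4$,
$\beta_2>0$, $U,P\in L^2$. Their regularity theorem places the optimal
states in $W^{2,1}_q$ and their time derivatives in the energy space, and
gives $\bar u\in C^{1/4}$. Optimality conditions in the same setting were
derived in \cite{ST2}. Triangular systems such as \eqref{P} have also been
studied in arbitrary dimension, by Le and Nguyen \cite{LN}, Le \cite{Le}
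and Tan \cite{Tan} among others; see also Yin's Campanato estimates
\cite{Yin}. These methods pass through H\"older continuity of the
solution. They are suited to the subcritical range $q>(n+2)/2$, where we
do not regard the qualitative regularity of the state as new. At the scale
invariant exponent $q=(n+2)/2$ the state can be unbounded. The gradient
estimates of \cite{HNP} and \cite{Bo} for solution-dependent coefficients,
which assume a bounded or a continuous solution, are then unavailable as
well. On the control side, Casas and Wachsmuth \cite{CW} proved that
optimal $L^2$ controls of scalar semilinear equations are bounded. Their
argument uses a one-sided bound on the derivative of the nonlinearity,
which has no counterpart in \eqref{P}.

Under hypotheses (H1)--(H2) below, which include $U,P\in L^m$ with
$m\ge(n+2)/2$, we prove the following.
\begin{enumerate}
\item If $q\ge(n+2)/2$, every $f\in L^q$, however large, has exactly one
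weak state. It lies in $W^{2,1}_q$, and its gradient is bounded
polynomially in $\|f\|_q$. For $2(n+2)/(n+4)\le q<(n+2)/2$ this regularity
can fail, even for small $f$ (Theorem~\ref{thm:state}).
\item If $q\ge(n+2)/2$ and $\beta_2\ge0$, or if $n=3$, $q\ge2$ and
$\beta_2>0$, every optimal state lies in $W^{2,1}_\ell$ for \emph{all}
$\ell<\infty$. The optimal control is bounded when $m>(n+2)/2$
(Theorem~\ref{thm:main}).
\item If $m>(n+2)/2$, optimal solutions keep this regularity in part of
the range where general solutions lose it. This holds for $q$ slightly
below $(n+2)/2$, with a margin depending on the data, and for every
$q\ge2(n+2)/(n+4)$ when $\beta_1$ is large or $T$ is small
(Theorem~\ref{thm:main}).
\end{enumerate}
In the setting of \cite{ST1} we recover all the conclusions of that paper,
and find in addition that $\nabla\bar u$ and $\nabla\bar p$ are H\"older
continuous with every exponent below one. The usual quadratic cost
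($q=2$, $\beta_2=0$) is covered without any smallness when $n=2$. We do
not know whether optimal solutions are regular for arbitrary data when $q$
is well below $(n+2)/2$.

The proof rests on two estimates. The first is a gradient bound, based on
the observation that $u$ has small mean oscillation on precisely those
cylinders where a Calder\'on--Zygmund argument needs to freeze the
coefficients. The second bounds the distance between two states by the
$L^1$ distance between their controls, and requires critical regularity of
only one of the states. With it we compare an optimal control directly
with its truncations, without differentiating the control-to-state map.
Truncated controls are also used, in a different way, in \cite{CW}.

Section~\ref{sec2} contains the hypotheses and the linear tools.
Existence is proved in Section~\ref{sec3}. Section~\ref{sec4} deals with
arbitrary solutions of \eqref{P}, and Section~\ref{sec5} with optimal ones.


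\section{Notation and Functional Spaces}\label{sec2}

A prime on an exponent denotes its conjugate. We put
\[
N=n+2,\qquad s=\frac{2N}{N+2},\qquad\text{so that}\qquad
\frac1s=\frac12+\frac1N,\quad \frac1{s'}=\frac12-\frac1N .
\]
Note that $1<s<2\le N/2$. Our hypotheses are:
\begin{description}
\item[(H1)] $\varphi'$, $g$ and $d$ are Lipschitz on $\mathbb R$, with
$0<c_1\le\varphi',d\le c_2$ and $|g|\le c_2$.
\item[(H2)] $u_0,p_0\in C^2(\bar\Omega)$ vanish on $\partial\Omega$, and
$U,P\in L^m(Q_T)$ with $m\ge N/2$. Without loss of generality $m<N$.
\end{description}
For $n=m=2$, (H2) is the hypothesis of \cite{ST1}. In that paper the
two-sided bound of (H1) is printed for $\varphi$ instead of $\varphi'$,
and no bound on $g$ is listed. The estimates there use the positivity of
$\varphi'$ and the boundedness of $g$ and $g'$, and we read its hypothesis
accordingly.

With $w=(u,p)$ and $w_0=(u_0,p_0)$, the system becomes
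\begin{equation}
\label{sys}
\partial_tw-\dv(A(u)\nabla w)=(0,f),\qquad
A=\begin{pmatrix}\varphi'&g\\0&d\end{pmatrix}.
\end{equation}
The space $W^{2,1}_\ell(Q_T)$ consists of the functions $z$ with
$z,\nabla z,\nabla^2z,\partial_tz\in L^\ell(Q_T)$. The energy space is
\[
V=C([0,T];L^2(\Omega))\cap L^2(0,T;H^1_0(\Omega)),\qquad
\|z\|_V=\sup_t\|z(t)\|_{2,\Omega}+\|\nabla z\|_2 .
\]
We have $\|z\|_{s'}\le c(n)\|z\|_V$, on any cylinder. A function in
$L^\infty(L^2)\cap L^2(H^1_0)$ with $\partial_tz=\dv G+h$, $G\in L^2$,
$h\in L^s$, belongs to $V$ and satisfies the energy identity
\cite[Ch.~II, III]{LSU}. For $f\in L^s(Q_T)$, a \emph{weak solution} of
\eqref{P} is a $w\in V$ that satisfies $w(0)=w_0$ and solves \eqref{sys}
in distributions.

Unless stated otherwise, $c$ depends only on $n,\Omega,\varphi,g,d,w_0$,
an upper bound for $T$, and the exponents in the estimate concerned.

Let $D=\Omega\times(-\infty,T)$. For $X=(x,t)\in\bar D$ we set
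\begin{gather*}
C_r(X)=B_r(x)\times(t-r^2,t+r^2),\qquad D_r(X)=C_r(X)\cap D,\\
\av{F}_{\ell,r}=\Big(\frac1{|C_r|}\int_{D_r(X)}|F|^\ell\Big)^{1/\ell},
\qquad E_y(r)=r\av{\nabla y}_{2,r}.
\end{gather*}
The centre is displayed only when needed. The first two lemmas are known.

\begin{lemma}[see \cite{LSU,Yin}]
\label{lem:local}
There are $r_0\in(0,1]$, $\alpha\in(0,\frac12)$ and $c$, depending only on
$n,\Omega,c_1,c_2$, with the following properties. Let $X\in\bar D$ and
$r\le r_0$. Then $|C_r|\le c|D_r|$, and for every $y$ of finite energy in
$D_r$ that vanishes on $\partial\Omega$:
\begin{enumerate}
\item[(i)] If $\partial_ty=\dv G+h$, there is a constant $k$, equal to $0$
when $B_{r/2}(x)\not\subset\Omega$, such that
$\av{y-k}_{2,r/2}\le c\,(E_y(r)+r\av{G}_{2,r}+r^2\av{h}_{s,r})$.
\item[(ii)] If $y$ is scalar and $\partial_ty=\dv(a\nabla y)$, with $a$
measurable and $c_1\le a\le c_2$, then
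$E_y(\theta r)\le c\,\theta^{2\alpha}E_y(r)$ for $0<\theta\le1$.
\item[(iii)] If $\partial_ty=A(k)\Delta y$ for a constant $k$, then
$\sup_{D_{r/2}}|\nabla y|\le c\av{\nabla y}_{2,r}$.
\end{enumerate}
\end{lemma}

Part (i) is the parabolic Poincar\'e inequality. Part (ii) is the
De Giorgi--Nash theorem up to the boundary, combined with (i) and
Caccioppoli's inequality. Part (iii) follows from (i) and the local
$W^{2,1}_\ell$ estimates for the heat equation, $\ell>N$, applied first to
$y_2$ and then to $y_1$.

\begin{lemma}[\cite{BC}]
\label{lem:vmo}
Let $a$ satisfy $c_1\le a\le c_2$ and have vanishing mean oscillation with
respect to the cylinders $C_r$. For $1<\ell<\infty$ and $h\in L^\ell(Q_T)$,
the equation $\partial_tz-a\Delta z=h$ has a unique solution in
$W^{2,1}_\ell(Q_T)$ with zero initial and boundary values.
\end{lemma}

We also need two perturbation lemmas.

\begin{lemma}
\label{lem:energy}
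Let $\mathcal A(x,t)$ be a bounded, measurable, uniformly positive definite
matrix, let $\mathcal B\in L^N(Q_T)$ and let $h\in L^s(Q_T)$. Each of the
linear systems
\[
\partial_tz-\dv(\mathcal A\nabla z+\mathcal Bz)=h,\qquad
\partial_tz-\dv(\mathcal A\nabla z)+\mathcal B\nabla z=h
\]
has a unique solution in $V$ with given $z(0)\in L^2(\Omega)$. With $c$
depending on $n$ and the bounds for $\mathcal A$,
\[
\|z\|_V\le e^{c(1+\|\mathcal B\|_N^N)}
\left(\|z(0)\|_{2,\Omega}+\min\{\|h\|_s,\|h\|_{L^1(0,T;L^2)}\}\right).
\]
\end{lemma}

\begin{proof}
For $\mathcal B=0$ this is the usual energy theory. By H\"older's
inequality,
$\|\mathcal Bz\|_2$ and $\|\mathcal B\nabla z\|_s$ are at most
$c\|\mathcal B\|_N\|z\|_V$. So the contraction principle gives the result
on any time interval where $\|\mathcal B\|_N$ is below a fixed small
number. We can divide $(0,T)$ into at most $1+c\|\mathcal B\|_N^N$ such
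intervals.
\end{proof}

The next lemma is Campanato's iteration, used as in \cite{Yin}.

\begin{lemma}
\label{lem:decay}
There is $\varepsilon_0\in(0,c_1]$, depending only on $n,\Omega,c_1,c_2$,
with the following property. Let $\mathcal A$ be a measurable $2\times2$
matrix with diagonal entries in $[c_1,c_2]$ and the other entries in
$[-\varepsilon_0,\varepsilon_0]$. Let $R\le r_0$, and let $y$ be a finite
energy solution of
\[
\partial_ty-\dv(\mathcal A\nabla y+G)=h\quad\text{in }D_R
\]
that vanishes on $\partial\Omega$. Suppose that $|h|\le b|\nabla y|+h_0$
with $\|b\|_{N,D_R}\le\varepsilon_0$, and that for some $\tau\in(0,\alpha]$
\[
r\av{G}_{2,r}+r^2\av{h_0}_{s,r}\le S(r/R)^\tau\qquad(r\le R).
\]
Then $E_y(r)\le c\,(E_y(R)+S)(r/R)^\tau$ for all $r\le R$.
\end{lemma}

\begin{proof}
Fix $r\le R$. For $\{i,j\}=\{1,2\}$ let $e_i$ solve
\[
\partial_te_i-\dv(\mathcal A_{ii}\nabla e_i)
=\dv(\mathcal A_{ij}\nabla y_j+G_i)+h_i
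\]
in $D_r$, with zero values on the parabolic boundary. Since
$r^2\av{b\nabla y}_{s,r}\le c\,\varepsilon_0E_y(r)$, the energy estimate
gives $E_e(r)\le c\,\varepsilon_0E_y(r)+cS(r/R)^\tau$.
Lemma~\ref{lem:local}(ii) applies to $y_i-e_i$, and therefore
\[
E_y(\theta r)\le c\,(\theta^{2\alpha}+\theta^{-n/2}\varepsilon_0)E_y(r)
+c\,\theta^{-n/2}S(r/R)^\tau .
\]
Choose $\theta$, and then $\varepsilon_0$, so that the coefficient of
$E_y(r)$ is at most $\theta^\alpha/2$, hence at most $\theta^\tau/2$.
Iteration over the radii $\theta^jR$ finishes the proof.
\end{proof}

The substitution $(p,p_0,f,g)\mapsto(\kappa p,\kappa p_0,\kappa f,g/\kappa)$
preserves \eqref{P}. In proving estimates for \eqref{P} we may therefore
assume $|g|\le\varepsilon_0$, and we do so. Then $A$ and its transpose are
uniformly positive definite and admissible in Lemma~\ref{lem:decay}.
Undoing the substitution changes only the constants.


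\section{Existence of Optimal Solutions}\label{sec3}

Problem $(\mathcal P)$ is to minimize \eqref{J} over all $(u,p,f)$ such
that $f\in L^q(Q_T)$ and $(u,p)$ is a weak solution of \eqref{P}. The state
is not assumed to be determined by the control.

\begin{theorem}
\label{thm:exist}
Assume (H1)--(H2). For every $f\in L^s(Q_T)$, system \eqref{P} has a weak
solution. For $s\le q<\infty$, $\beta_1>0$ and $\beta_2\ge0$, problem
$(\mathcal P)$ has an optimal solution.
\end{theorem}

\begin{proof}
For $v\in L^2(Q_T)$, let $w$ solve \eqref{sys} with $A(v)$ in place of
$A(u)$ and with $w(0)=w_0$. By Lemma~\ref{lem:energy} and the equation,
\begin{equation}
\label{apriori}
\|w\|_V+\|\partial_tw\|_{L^s(0,T;W^{-1}_s(\Omega))}\le c\,(1+\|f\|_s).
\end{equation}
Sets bounded in these norms are relatively compact in $L^2(Q_T)$
\cite{Si}. If $v^k\to v$ in $L^2$ and $\nabla w^k\rightharpoonup\nabla w$
in $L^2$, then $A(v^k)\nabla w^k\rightharpoonup A(v)\nabla w$ in $L^2$.
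By uniqueness for the linear problem, the map $v\mapsto w_1$ is thus
continuous on $L^2(Q_T)$. Its range is relatively compact, and Schauder's
theorem gives a weak solution.

Along a minimizing sequence, $f^k$ is bounded in $L^q$, and
$\partial_tf^k$ is bounded in $L^2$ if $\beta_2>0$. The states satisfy
\eqref{apriori}. By the same compactness, a subsequence converges to an
admissible triple, the states strongly in $L^2$ and the controls weakly.
This triple is optimal by weak lower semicontinuity of the norms.
\end{proof}


\section{Regularity of Solutions}\label{sec4}

In this section the control is arbitrary, and $\alpha$ is the exponent of
Lemma~\ref{lem:local}.

\begin{theorem}
\label{thm:state}
(i) Assume (H1)--(H2), and let $f\in L^q(Q_T)$ with $N/2\le q<\infty$. Then
\eqref{P} has exactly one weak solution $w$. It belongs to
$W^{2,1}_q(Q_T)$, and
\begin{equation}
\label{tame}
\|\nabla w\|_{2q}\le
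c\,(1+\|f\|_{N/2})^{\frac1\alpha-\frac12}(1+\|f\|_q)^{\frac12}.
\end{equation}

(ii) Let $s\le q<N/2$, $\varphi(r)=r+\frac12\sin r$, $g=d=1$ and $w_0=0$.
There are controls $f$ of arbitrarily small $L^q$ norm for which no weak
solution has $u\in W^{2,1}_q(Q_T)$.
\end{theorem}

We first prove two lemmas. Extend $f$ by zero to $t<0$, write
$\mu(X,r)=\av{f}_{s,r}$, and define on $D'=\Omega\times(-1,T)$
\[
\Phi(X)=(1+\|f\|_s)^{1/\alpha}+\sup_{0<r\le r_0}
\left\{r\mu(X,r)+\left(r^{2-\alpha}\mu(X,r)\right)^{1/\alpha}\right\}.
\]

\begin{lemma}
\label{lem:grad}
Let $f\in L^s(Q_T)$ and $2<\ell<\infty$. Every weak solution of \eqref{P}
satisfies $\|\nabla w\|_\ell\le c\,\|\Phi\|_{\ell,D'}$.
\end{lemma}

\begin{proof}
We use the comparison method of Caffarelli and Peral \cite{CP}, with the
stopping radii of Acerbi and Mingione \cite{AM}. Step~2 replaces their
continuity or small oscillation assumptions on the coefficients.

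Set $w=w_0$ for $t<0$, and let $y=w-w_0$. Then
\[
\partial_ty-\dv(A(u)\nabla y+G)=(0,f)\quad\text{in }D,\qquad
G=\mathbf 1_{\{t>0\}}A(u)\nabla w_0 .
\]
Here $|G|\le c$, and $\|\nabla y\|_{2,D}\le c(1+\|f\|_s)$ by
\eqref{apriori}. Lemma~\ref{lem:decay}, with $R=r_0$ and $\tau=\alpha$,
gives
\begin{equation}
\label{pointdecay}
E_y(Y,r)\le c\,(r\Phi(Y))^\alpha\qquad(Y\in D',\ r\le r_0).
\end{equation}

\emph{Step 1: covering.} Choose $\lambda_0=c(1+\|f\|_s)$ so that
$\av{\nabla y}_{2,r}\le\lambda_0$ for all centres and all
$r\in[r_0/100,r_0]$. Let $\lambda>\lambda_0$. For almost every $X$ with
$|\nabla y(X)|>\lambda$ there is a largest $r<r_0/100$ with
$\av{\nabla y}_{2,r}=\lambda$. For this radius,
\begin{equation}
\label{stop}
\av{\nabla y}_{2,r}=\lambda,\qquad
\av{\nabla y}_{2,\rho}\le\lambda\quad(r\le\rho\le r_0).
\end{equation}
By Vitali's lemma there are disjoint cylinders $C_{r_j}(X_j)$ of this kind
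such that the $C_{5r_j}(X_j)$ cover $\{|\nabla y|>\lambda\}$ up to a null
set. Fix $\delta\in(0,1)$. Call one of these cylinders \emph{good} if
$\Phi(Y)\le\delta\lambda$ at some $Y\in D_{r_j}(X_j)$, and \emph{bad}
otherwise. The constants below do not depend on $\delta$ or $\lambda$.

\emph{Step 2: the coefficients are almost constant near a good cylinder.}
Let $C_r(X)$ be good. Since $D_r(X)\subset D_{2r}(Y)$, estimates
\eqref{pointdecay} and \eqref{stop} give
$r\lambda\le c(r\delta\lambda)^\alpha$. Because $\alpha<1$, it follows that
\[
r\lambda\le c\,\delta^{\alpha/(1-\alpha)}\le c\,\delta^\alpha .
\]
The inclusion $D_{40r}(X)\subset D_{41r}(Y)$ and the definition of $\Phi$
give
\begin{equation}
\label{smalldata}
1+\av{G}_{2,40r}+r\av{f}_{s,40r}\le c\,\delta\lambda .
\end{equation}
By Lemma~\ref{lem:local}(i) and the Lipschitz continuity of $u_0$, there is
a constant $k$ with $\av{u-k}_{2,20r}\le cr\lambda\le c\delta^\alpha$. Put
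$A_0=A(k)$ and $\eta=\delta^{2\alpha/N}\ge\delta$. As $A$ is bounded and
Lipschitz,
\begin{equation}
\label{smallosc}
\av{A(u)-A_0}_{N,20r}\le c\,\eta .
\end{equation}

\emph{Step 3: comparison on a good cylinder.} Let $\chi$ be the indicator
of $D_{20r}$ and $I$ its time interval. Let $e'$ and $e''$ solve in
$\Omega\times I$, with zero initial and boundary values,
\begin{align*}
\partial_te'-A_0\Delta e'&=\dv\left(\chi(A(u)-A_0)\nabla y\right),\\
\partial_te''-A_0\Delta e''&=\dv(\chi G)+(0,\chi f),
\end{align*}
and put $e=e'+e''$. The energy estimate, \eqref{stop} and
\eqref{smalldata} give $\av{\nabla e}_{2,20r}\le c\lambda$ and
$\av{e''}_{2,20r}\le cr\delta\lambda$.

We estimate $e'$ by duality. Let
$-\partial_t\zeta-A_0^\top\Delta\zeta=F\in L^2(\Omega\times I)$, with zero
final and boundary values. Multiplying by $-\Delta\zeta$ and using $H^2$
regularity in $\Omega$, we bound $\nabla\zeta$ in
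$L^\infty(L^2)\cap L^2(H^1)$, and hence in $L^{s'}$, by $c\|F\|_2$.
Consequently $\|e'\|_2\le c\|\chi(A(u)-A_0)\nabla y\|_s$. H\"older's
inequality and \eqref{smallosc} now give $\av{e}_{2,20r}\le cr\eta\lambda$.

The function $v=y-e$ satisfies $\partial_tv=A_0\Delta v$ in $D_{20r}$. By
Lemma~\ref{lem:local}(iii), there is a constant $L\ge1$ such that
$|\nabla v|\le L\lambda/2$ in $D_{10r}$. In the same set,
\[
\partial_te-\dv(A(u)\nabla e)=\dv\left((A(u)-A_0)\nabla v+G\right)+(0,f).
\]
Caccioppoli's inequality for this system yields
\begin{align*}
\av{\nabla e}_{2,5r}&\le c\left(r^{-1}\av{e}_{2,10r}
+\lambda\av{A(u)-A_0}_{2,10r}+\av{G}_{2,10r}+r\av{f}_{s,10r}\right)\\
&\le c\,\eta\lambda .
\end{align*}
At points of $D_{5r}$ where $|\nabla y|>L\lambda$ we have
$|\nabla y|\le2|\nabla e|$. Hence
\begin{equation}
\label{good}
\int_{D_{5r}\cap\{|\nabla y|>L\lambda\}}|\nabla y|^2
\le c\,\eta^2\lambda^2|C_r|
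\le c\,\eta^2\int_{D_r\cap\{|\nabla y|>\lambda/2\}}|\nabla y|^2 ,
\end{equation}
where the last step uses the equality in \eqref{stop}.

\emph{Step 4: summation.} For a bad cylinder,
$D_r\subset D'\cap\{\Phi>\delta\lambda\}$ and
$\int_{D_{5r}}|\nabla y|^2\le c\lambda^2|D_r|$. Let
$\Psi(\lambda)=\int_{\{|\nabla y|>\lambda\}}|\nabla y|^2$. Adding these
bounds and \eqref{good}, we obtain
\[
\Psi(L\lambda)\le c\,\eta^2\Psi(\lambda/2)
+c\,\lambda^2|D'\cap\{\Phi>\delta\lambda\}|\qquad(\lambda>\lambda_0).
\]
Since $\Psi\le c\lambda_0^2$ and $\ell>2$, the integral
$\mathcal I(\Lambda)=\int_0^\Lambda\lambda^{\ell-3}\Psi(\lambda)\,d\lambda$
is finite. Multiplying by $\lambda^{\ell-3}$ and integrating, we find
\[
\mathcal I(L\Lambda)\le c\,\lambda_0^\ell+c\,\eta^2\,\mathcal I(\Lambda/2)
+c\,\delta^{-\ell}\|\Phi\|_{\ell,D'}^\ell .
\]
Fix $\delta$ so that $c\eta^2\le\frac12$, absorb the middle term, and let
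$\Lambda\to\infty$. The lemma follows, because
$\|\nabla y\|_\ell^\ell=(\ell-2)\mathcal I(\infty)$ and
$1+\lambda_0\le c\Phi$ on $D'$.
\end{proof}

The second lemma compares two weak solutions, of which only one has to be
regular.

\begin{lemma}
\label{lem:stab}
Let $w$ and $\tilde w$ be weak solutions of \eqref{P} with controls
$f,\tilde f\in L^s(Q_T)$, and suppose $\nabla\tilde w\in L^N(Q_T)$. Let
$\sigma=1$ if $m>N/2$, and let $\sigma\in(1,s)$ be arbitrary if $m=N/2$.
Then
\[
\|w-\tilde w\|_{m'}\le K\|f-\tilde f\|_\sigma,\qquad
K=e^{c(1+\|\nabla\tilde w\|_N^N)} .
\]
\end{lemma}

\begin{proof}
The difference $z=w-\tilde w$ solves
\begin{equation}
\label{diff}
\partial_tz-\dv(A(u)\nabla z+z_1\mathcal B)=(0,f-\tilde f),\qquad
\mathcal B=\frac{A(u)-A(\tilde u)}{u-\tilde u}\,\nabla\tilde w,
\end{equation}
with $\mathcal B=0$ where $u=\tilde u$. We have
$|\mathcal B|\le c|\nabla\tilde w|$. For $F\in L^s(Q_T)$,
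Lemma~\ref{lem:energy} gives a solution $\zeta\in V$ of
\[
-\partial_t\zeta-\dv(A(u)^\top\nabla\zeta)+(\mathcal B:\nabla\zeta,0)=F,
\qquad\zeta(T)=0,
\]
and $\|\zeta\|_{s'}\le K\|F\|_s$. The polarized energy identity shows that
$\int_{Q_T}z\cdot F=\int_{Q_T}(f-\tilde f)\zeta_2$. It therefore suffices
to prove
\begin{equation}
\label{dual}
\|\zeta\|_{\sigma'}\le K\|F\|_m .
\end{equation}

Let first $m>N/2$ be any finite number. Reverse time, so that $\zeta(0)=0$.
Divide $(0,T)$ into at most $1+(\|\mathcal B\|_N/\varepsilon_1)^N$ intervals
on which $\|\mathcal B\|_N\le\varepsilon_1$, where
$\varepsilon_1\le\varepsilon_0$ is a small constant. We claim that on each
such interval $(t_0,t_1)$,
\begin{equation}
\label{slab}
|\zeta|\le cS\quad\text{a.e.},\qquad
S=\|\zeta(t_0)\|_{\infty,\Omega}+\|F\|_m .
\end{equation}
By continuity in $L^2$ the bound then holds at time $t_1$, and iteration
gives \eqref{dual} with $\sigma'=\infty$.

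To prove the claim, let $X=(x_0,t)\in\Omega\times(t_0,t_1)$ be a Lebesgue
point of $\zeta$. Put
\[
\rho=\sqrt{t-t_0},\qquad\omega(x)=e^{-|x-x_0|/\rho},\qquad
I=(t_0,\min\{t_0+2\rho^2,t_1\}).
\]
For $t'\in I$ let
\[
\mathcal N(t')^2=\sup_{(t_0,t')}\|\omega\zeta\|_{2,\Omega}^2
+\int_{t_0}^{t'}\|\omega\nabla\zeta\|_{2,\Omega}^2 .
\]
Since $|\nabla\omega|\le\omega/\rho$ and $|I|\le2\rho^2$, the $L^{s'}$ norm
of $\omega\zeta$ on $\Omega\times(t_0,t')$ is at most $c\mathcal N(t')$.
Testing the equation with $\omega^2\zeta$, we get
\[
\mathcal N(t')^2\le c\|\omega\zeta(t_0)\|_{2,\Omega}^2
+\frac c{\rho^2}\int_{t_0}^{t'}\mathcal N^2
+c\,\varepsilon_1\mathcal N(t')^2+c\|\omega F\|_{s,\Omega\times I}^2 .
\]
Here $\|\omega\zeta(t_0)\|_{2,\Omega}\le c\rho^{n/2}S$, and H\"older's
inequality gives
\[
\|\omega F\|_{s,\Omega\times I}\le c\rho^{\frac n2+2-\frac Nm}\|F\|_m
\le c\rho^{n/2}S .
\]
For small $\varepsilon_1$, Gronwall's lemma yields
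$\mathcal N\le c\rho^{n/2}S$ on $I$.

Let $R=\min\{\rho/2,r_0\}$, so that $\rho\le cR$, and define the sets
$D_r(X)$ with $t_1$ in place of $T$. We have shown that
$\av{\zeta}_{2,R}+E_\zeta(R)\le cS$. Moreover
$r^2\av{F}_{s,r}\le cr^{2-N/m}S$. Lemma~\ref{lem:decay}, with
$\tau=\min\{\alpha,2-N/m\}$, gives $E_\zeta(r)\le cS(r/R)^\tau$. By
Lemma~\ref{lem:local}(i) there are constants $k_r$ such that
\[
\av{\zeta-k_r}_{2,r}\le cS(r/R)^\tau\qquad(r\le R/2).
\]
Summing over dyadic radii, we obtain $|\zeta(X)|\le cS$. This proves
\eqref{slab}.

Let now $m=N/2$. For small $\theta>0$ define $m_1$ by
$2/N=(1-\theta)/m_1+\theta/s$. Then $N/2<m_1<\infty$. The linear map
$F\mapsto\zeta$ is bounded from $L^{m_1}$ to $L^\infty$ and from $L^s$ to
$L^{s'}$, with bounds of the form $K$. By the Riesz--Thorin theorem it is
bounded from $L^{N/2}$ to $L^{s'/\theta}$. Taking $s'/\theta\ge\sigma'$
gives \eqref{dual}.
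\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:state}]
(i) Let $\mathcal M(X)=\sup_r\mu(X,r)$. Since $q>s$, the Hardy--Littlewood
theorem gives $\|\mathcal M\|_q\le c\|f\|_q$. By H\"older's inequality,
$r^2\mu\le c\|f\|_{N/2}$. In the manner of Hedberg \cite{He}, we write
\[
r\mu=(r^2\mu)^{\frac12}\mu^{\frac12},\qquad
(r^{2-\alpha}\mu)^{\frac1\alpha}
=(r^2\mu)^{\frac1\alpha-\frac12}\mu^{\frac12}.
\]
Hence
$\Phi\le c(1+\|f\|_{N/2})^{\frac1\alpha-\frac12}
(1+\|f\|_q+\mathcal M)^{\frac12}$, and Lemma~\ref{lem:grad} with $\ell=2q$
gives \eqref{tame} for every weak solution. As $2q\ge N$, uniqueness
follows from Lemma~\ref{lem:stab}.

Next, let $y=w-w_0$ as before. Lemma~\ref{lem:local}(i) and H\"older's
inequality give
\[
\av{y-k}_{2,r/2}\le
c\left(\|\nabla y\|_{N,D_r}+r+\|f\|_{N/2,D_r}\right),
\]
with $k=0$ near $\partial\Omega$. The right side tends to zero with $r$,
uniformly in the centre. So $u$, extended by zero outside $\Omega$ and
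evenly across $t=T$, has vanishing mean oscillation. The same then holds
for $d(u)$ and $\varphi'(u)$.

By \eqref{tame}, $\nabla d(u)\cdot\nabla p\in L^q$. Lemma~\ref{lem:vmo},
applied after subtracting $p_0$, gives $\hat p\in W^{2,1}_q\subset
W^{2,1}_2$ with the initial and boundary values of $p$ and with
\[
\partial_t\hat p-d(u)\Delta\hat p=f+\nabla d(u)\cdot\nabla p .
\]
The difference $z=\hat p-p\in V$ satisfies $z(0)=0$ and
\[
\partial_tz-\dv(d(u)\nabla z)+\nabla d(u)\cdot\nabla z=0 .
\]
Since $\nabla d(u)\in L^N$, Lemma~\ref{lem:energy} gives $z=0$. Thus
$p\in W^{2,1}_q$, and $\dv(g(u)\nabla p)\in L^q$. The same argument, with
$\varphi'(u)$ in place of $d(u)$, now applies to the first equation and
gives $u\in W^{2,1}_q$.

(ii) The mechanism is the one behind Dahlberg's theorem on superposition
in Sobolev spaces \cite{Da}. Fix $(x_0,t_0)\in Q_T$ and let
$\varrho=(|x-x_0|^4+(t-t_0)^2)^{1/4}$. Since $q<N/2$, we can choose
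$\gamma\ne2$ with
\[
0<\frac N{2q}-1<\gamma<\frac Nq-2 .
\]
Take $\kappa>0$, and $\chi\in C_c^\infty(Q_T)$ equal to $1$ near
$(x_0,t_0)$. Set
\[
\psi=\kappa\chi\varrho^{2-\gamma},\qquad v=\Delta\psi,\qquad
p=\partial_t\psi-\Delta\psi,\qquad f=\partial_tp-\Delta p .
\]
Derivatives of $\psi$ of parabolic order $j$ are $O(\varrho^{2-\gamma-j})$.
Hence $v,p\in W^{2,1}_q$ and $\|f\|_q=O(\kappa)$. Also $v,p\in V$, because
$\gamma<N/s-2=n/2$. Finally, $\partial_tv-\Delta v=\Delta p$.

Every weak solution with control $f$ has this pressure $p$, and its
saturation satisfies
\[
(\partial_t-\Delta)(u-v)=\tfrac12\Delta\sin u
\]
with zero data. Let $F\in C_c^\infty(Q_T)$, and test with the solution of
$-\partial_t\zeta-\Delta\zeta=F$ with zero final and boundary values. For
$1<\ell<\infty$ we get
$|\int(u-v)F|=\frac12|\int\sin u\,\Delta\zeta|\le c\|F\|_{\ell'}$. Thus
$u-v\in L^\ell$ for every finite $\ell$.

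Suppose that $u\in W^{2,1}_q$. Then
\[
\varphi''(u)|\nabla u|^2=\partial_tu-\varphi'(u)\Delta u-\Delta p\in L^q .
\]
In other words $\nabla H(u)\in L^{2q}$, where
$H(r)=\int_0^r|\sin\xi|^{1/2}d\xi$. There is $b>0$ such that $r-bH(r)$ is
bounded, so $v-bH(u)\in L^\ell$ for every finite $\ell$. Let $O_r$ be the
mean over $C_r(x_0,t_0)$ of $|v-v_r(t)|$, where $v_r(t)$ is the mean of
$v(\cdot,t)$ over $B_r(x_0)$. By Poincar\'e's inequality in $x$, for large
$\ell$,
\[
O_r=O\big(r^{1-N/(2q)}+r^{-N/\ell}\big)=o(r^{-\gamma})\qquad(r\to0).
\]
By homogeneity, $r^\gamma O_r$ is constant for small $r$, so it vanishes.
Then $\Delta\varrho^{2-\gamma}$ does not depend on $x$. It tends to zero as
$|x|\to\infty$, so it is zero. This makes the smooth radial function
$(|x|^4+1)^{(2-\gamma)/4}$ harmonic, hence constant, which contradicts
$\gamma\ne2$.
\end{proof}


\section{Regularity of Optimal Solutions}\label{sec5}

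We come to the main result. Write $w_d=(U,P)$.

\begin{theorem}
\label{thm:main}
Assume (H1)--(H2) and let $\beta_1>0$. There are $\varepsilon>0$ and
$c_*>0$ with the following property. Let $s\le q<\infty$ and $\beta_2\ge0$,
and suppose that one of these conditions holds:
\begin{enumerate}
\item[(a)] $q\ge N/2$;
\item[(b)] $n=3$, $q\ge2$ and $\beta_2>0$;
\item[(c)] $m>N/2$ and $q\ge N/2-\varepsilon$;
\item[(d)] $m>N/2$ and
$\beta_1\ge c_*\big(T^{\frac1m-\frac1N}+\|w_d\|_{m,Q_T}\big)$.
\end{enumerate}
Then every optimal solution $(\bar u,\bar p,\bar f)$ of $(\mathcal P)$
satisfies
\begin{gather}
\bar f\in L^\ell(Q_T)\ \text{ for all }\ell<\infty,\qquad
\bar f\in L^\infty(Q_T)\ \text{ if }m>N/2,\label{r1}\\
\bar u,\bar p\in W^{2,1}_\ell(Q_T)\ \text{ for all }\ell<\infty,\label{r2}\\
\bar u,\bar p\in C^\theta(\bar Q_T),\quad
\nabla\bar u,\nabla\bar p\in C^{\theta,\theta/2}(\bar Q_T)
\ \text{ for all }\theta\in(0,1),\label{r3}\\
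\partial_t\bar u,\partial_t\bar p\in
L^\infty(0,T;L^2(\Omega))\cap L^2(0,T;H^1_0(\Omega))
\ \text{ if }\beta_2>0.\label{r4}
\end{gather}
The constant $c_*$ depends only on $n,m,\Omega,\varphi,g,d,w_0$ and an
upper bound for $T$. The number $\varepsilon$ depends in addition on
$\beta_1$ and $\|w_d\|_m$.
\end{theorem}

For fixed targets in $L^m$, $m>N/2$, condition (d) holds when $\beta_1$ is
large. It also holds for any given $\beta_1$ on a sufficiently short time
interval.

\begin{proof}
Let $\bar w=(\bar u,\bar p)$. For $M\ge1$ put
\[
f_M=\max\{-M,\min\{\bar f,M\}\},\qquad h=\bar f-f_M .
\]
Let $w_M$ be the state of $f_M$, and let $L_M=\|\nabla w_M\|_N$, which is
finite by Theorem~\ref{thm:state}. If $\beta_2>0$, then
$|\partial_tf_M|\le|\partial_t\bar f|$ almost everywhere. In all cases,
optimality and the convexity of the square give
\begin{align*}
\frac{\beta_1}2\int_{Q_T}\left(|\bar f|^q-|f_M|^q\right)
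&\le\frac12\|w_M-w_d\|_2^2-\frac12\|\bar w-w_d\|_2^2\\
&\le\int_{Q_T}(w_M-w_d)\cdot(w_M-\bar w).
\end{align*}
Take $\sigma$ as in Lemma~\ref{lem:stab}, so that $1\le\sigma<q$. Where
$h\ne0$,
\[
|\bar f|^q-|f_M|^q\ge(M+|h|)^{q-1}|h|\ge M^{q-\sigma}|h|^\sigma .
\]
The inequalities of H\"older and Poincar\'e give
$\|w_M\|_m\le cT^{\frac1m-\frac1N}L_M$. We apply Lemma~\ref{lem:stab} with
$\tilde w=w_M$, which asks for no regularity of $\bar w$, and obtain
\begin{equation}
\label{key}
\beta_1M^{q-\sigma}\|h\|_\sigma^\sigma\le\Gamma(L_M)\|h\|_\sigma,\qquad
\Gamma(L)=e^{c(1+L^N)}\big(T^{\frac1m-\frac1N}+\|w_d\|_m\big).
\end{equation}
By \eqref{tame} with exponent $N/2$,
\begin{equation}
\label{LM}
L_M\le c\,(1+\|f_M\|_{N/2})^{1/\alpha}.
\end{equation}
The constants in \eqref{key} and \eqref{LM} do not depend on $M$, $q$,
$\beta_1$ or $\beta_2$. If $m>N/2$, then $\sigma=1$ and \eqref{key} shows
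that
\begin{equation}
\label{crit}
\beta_1M^{q-1}>\Gamma(L_M)\quad\Longrightarrow\quad|\bar f|\le M
\ \text{ a.e.}
\end{equation}
We now prove \eqref{r1} in each case.

\emph{Cases (a) and (b).} We first check that $\sup_ML_M<\infty$. In case
(a) this follows from \eqref{LM}. In case (b),
$\bar f\in H^1(0,T;L^2(\Omega))$, so
$S=\sup_t\|\bar f(t)\|_{2,\Omega}$ is finite. The quantities $\mu$,
$\mathcal M$ and $\Phi$ of Section~\ref{sec4}, formed with $f_M$, satisfy
$\mu\le cSr^{-3/2}$ and $\|\mathcal M\|_2\le cS$. Since $\alpha<\frac12$,
\[
r^{2-\alpha}\mu\le cS,\qquad
r\mu=(r^{3/2}\mu)^{2/3}\mu^{1/3}\le cS^{2/3}\mathcal M^{1/3}.
\]
So $\Phi$ is bounded in $L^6(D')$ uniformly in $M$. As $N=5$,
Lemma~\ref{lem:grad} bounds $L_M$.

If $m>N/2$, then \eqref{crit} applies for large $M$. If $m=N/2$, then
\eqref{key} gives
\[
|\{|\bar f|>2M\}|\le M^{-\sigma}\|h\|_\sigma^\sigma
=O\big(M^{-(q-1)\sigma'}\big)\qquad(M\to\infty).
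\]
Since $\sigma'$ is arbitrarily large, $\bar f\in L^\ell$ for every finite
$\ell$.

\emph{Case (c).} We may assume $q<N/2$. Let $J_0$ be the cost of the zero
control. It does not depend on $q$ or $\beta_2$, and
$J_0\le J_1:=c(1+\|w_d\|_m^2)$ by \eqref{apriori}. Optimality gives
$\|\bar f\|_q^q\le2J_1/\beta_1$, whence
\[
\|f_M\|_{N/2}^{N/2}\le2M^{N/2-q}J_1/\beta_1 .
\]
Let $L$ be the value of the right side of \eqref{LM} when
$\|f_M\|_{N/2}^{N/2}=4J_1/\beta_1$. Fix $M\ge2$ with
$\beta_1M^{s-1}>\Gamma(L)$, and set $\varepsilon=\log2/\log M$. If
$q\ge N/2-\varepsilon$, then $M^{N/2-q}\le2$, so $L_M\le L$. As $q\ge s$,
criterion \eqref{crit} applies.

\emph{Case (d).} Take $M=1$. Then $L_1\le c$ by \eqref{LM}, so
\eqref{crit} applies when $c_*$ is large enough. This completes the proof
of \eqref{r1}.

Theorem~\ref{thm:state}, applied to $\bar f\in L^\ell$, gives \eqref{r2}.
The embedding theorems for $W^{2,1}_\ell(Q_T)$
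\cite[Ch.~II, Lemma~3.3]{LSU} and for $W^1_\ell(Q_T)$ then give \eqref{r3}.

Finally let $\beta_2>0$. By \eqref{r1}, $\bar f$ belongs to
$H^1(0,T;L^2(\Omega))$, and hence to $L^\infty(0,T;L^2(\Omega))$. The
function $\bar w-w_0$ solves a system of the form \eqref{diff}, with
bounded $\mathcal B$ and with right side
\[
(0,\bar f)+\dv(A(u_0)\nabla w_0)\in L^\infty(0,T;L^2(\Omega)).
\]
Lemma~\ref{lem:energy} on $(0,\tau)$ gives
$\|\bar w(\tau)-w_0\|_{2,\Omega}=O(\tau)$. The function
$z=\bar w(\cdot+\tau)-\bar w$ also solves a system of the form \eqref{diff}
on $(0,T-\tau)$, with $|\mathcal B|\le c|\nabla\bar w|$. Its initial value
and its right side are $O(\tau)$ in $L^2$. Lemma~\ref{lem:energy} gives
$\|z\|_V=O(\tau)$ on that interval. Dividing by $\tau$ and letting
$\tau\to0$, we obtain \eqref{r4}.
\end{proof}


\begin{thebibliography}{99}

\bibitem{AM} E. Acerbi and G. Mingione, Gradient estimates for a class of
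parabolic systems, \emph{Duke Math. J.} 136 (2007), 285--320.

\bibitem{Bo} V. B\"ogelein, Global Calder\'on--Zygmund theory for nonlinear
parabolic systems, arXiv:1310.2752.

\bibitem{BC} M. Bramanti and M. C. Cerutti, $W^{1,2}_p$ solvability for the
Cauchy--Dirichlet problem for parabolic equations with VMO coefficients,
\emph{Comm. Partial Differential Equations} 18 (1993), 1735--1763.

\bibitem{CP} L. A. Caffarelli and I. Peral, On $W^{1,p}$ estimates for
elliptic equations in divergence form, \emph{Comm. Pure Appl. Math.} 51
(1998), 1--21.

\bibitem{CW} E. Casas and D. Wachsmuth, A note on existence of solutions to
control problems of semilinear partial differential equations,
arXiv:2203.12996.

\bibitem{Da} B. E. J. Dahlberg, A note on Sobolev spaces, \emph{Proc.
Sympos. Pure Math.} 35, Part 1 (1979), 183--185.

\bibitem{He} L. I. Hedberg, On certain convolution inequalities,
\emph{Proc. Amer. Math. Soc.} 36 (1972), 505--510.

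\bibitem{HNP} L. T. Hoang, T. V. Nguyen and T. V. Phan, Self-diffusion and
cross-diffusion equations: $W^{1,p}$-estimates and global existence of
smooth solutions, arXiv:1311.6828.

\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva,
\emph{Linear and Quasi-linear Equations of Parabolic Type}, Transl. Math.
Monogr. 23, Amer. Math. Soc., Providence, 1968.

\bibitem{Le} D. Le, Global existence results for near triangular nonlinear
parabolic systems, \emph{Adv. Nonlinear Stud.} 13 (2013), 933--944.

\bibitem{LN} D. Le and T. T. Nguyen, Global existence for a class of
triangular parabolic systems on domains of arbitrary dimension,
\emph{Proc. Amer. Math. Soc.} 133 (2005), 1985--1992.

\bibitem{ST1} M. R. Sidi Ammi and D. F. M. Torres, Existence and regularity
of optimal solution for a dead oil isotherm problem, arXiv:math/0608378.

\bibitem{ST2} M. R. Sidi Ammi and D. F. M. Torres, Necessary optimality
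conditions for a dead oil isotherm optimal control problem,
arXiv:math/0612376.

\bibitem{Si} J. Simon, Compact sets in the space $L^p(0,T;B)$,
\emph{Ann. Mat. Pura Appl.} 146 (1987), 65--96.

\bibitem{Tan} Q.-J. Tan, The regularity of weak solutions for certain
$n$-dimensional strongly coupled parabolic systems, \emph{Adv. Nonlinear
Stud.} (2022), doi:10.1515/ans-2022-0015.

\bibitem{Yin} H.-M. Yin, $L^{2,\mu}(Q)$-estimates for parabolic equations
and applications, \emph{J. Partial Differential Equations} 10 (1997),
31--44.

\end{thebibliography}

\end{document}
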